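\documentclass[12pt,a4paper]{amsart}
\usepackage{a4wide,amsmath,amssymb,amsthm}

\newcommand{\bX}{\mathbf{X}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\tod}{\stackrel{D}{\longrightarrow}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Sample covariance matrices of multifractal random walks]{Eigenvalues of sample covariance matrices of multifractal random walks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let the $p$ rows of $\bX$ consist of $n$ increments of independent lognormal multifractal random walks with intermittency $\gamma^2\in(0,2)$. For $p$ growing polynomially in $n$, we show that the largest eigenvalues of $\bX\bX^\T$, centred by $p/n$, have a Poisson limit on the scale $p^{\gamma^2/2}$ if and only if $p^{1-\gamma^2}=o(n)$. The normalizing constant is explicit and jumps at $p=n^{2/\gamma^2-1}$. If $p^{1-\gamma^2}$ is of order $n$, deformed Fr\'echet laws appear, and for larger $p$ the eigenvalues stick to a deterministic edge. For $p$ proportional to $n$, we prove the Marchenko--Pastur type theorem of Allez, Rhodes and Vargas in the whole range $\gamma^2<2$, as they conjectured, and find the exact power tail of the limiting spectral distribution.
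\end{abstract}
\keywords{Random matrix theory, sample covariance matrix, largest eigenvalue, stochastic volatility, multifractal random walk, Gaussian multiplicative chaos}
\maketitle

\section{Introduction}

Principal component analysis summarizes $p$ time series of length $n$ by the leading eigenvalues and eigenvectors of $\bX\bX^\T$, where $\bX$ is the $p\times n$ data matrix. A large eigenvalue is commonly read as evidence of a common factor. To judge such evidence one has to know how large the eigenvalues are when the series are independent of one another. For financial returns, the answer has to take heavy tails and volatility clustering into account.

For iid regularly varying entries with tail index $\alpha<4$, the largest eigenvalues have a Poisson limit, see \cite{Sos,ABP,HM17}. Davis, Pfaffel and Stelzer \cite{DPS} allow the rows to be linear processes. Davis and Pfaffel \cite{DP}, whose paper is our starting point, treat stochastic volatility and GARCH rows with $\alpha<2$. Under a growth condition on $p$ they reduce the problem to a large deviation estimate for the sum of squares of a row, and the dependence enters the limit through a single constant $b$. Later work covers stochastic volatility fields \cite{HM19} and $m$-dependent fields \cite{BCHJ} with $\alpha<4$. In these models a large eigenvalue comes from one large entry or from a short cluster of them. A model with one volatility factor per observation is studied in \cite{MM}.

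In the stochastic volatility models of \cite{DP} the heavy tails are supplied by the noise, and the log-volatility may be a Gaussian linear process with square summable coefficients. At the boundary of this class, where the coefficients decay like $k^{-1/2}$, the log-volatility becomes logarithmically correlated. The continuous time version of this boundary case is the multifractal random walk of Bacry, Delour and Muzy \cite{BDM}, a standard model for returns. It is built from Gaussian variables alone, yet its increments have tail index $\alpha=4/\gamma^2$, where $\gamma^2\in(0,2)$ is the intermittency. Its volatility is correlated on all scales up to a fixed fraction of the sample. Hence the mixing conditions of \cite{DP} are not available, and neither is the concentration of quadratic forms used in work such as \cite{BZ,FMPW}. Allez, Rhodes and Vargas \cite{ARV} proved that the spectral distribution of $\bX\bX^\T$ converges if $\gamma^2<1/3$, and conjectured that $\gamma^2<2$ suffices. We know of no limit theorem for the largest eigenvalues. This article treats both questions for all $\gamma^2\in(0,2)$.

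Section \ref{sec general} contains a general Poisson limit theorem for sign-symmetric rows. In Section \ref{sec mrw} we prove a large deviation theorem for the realized variance of a multifractal random walk, which holds at every diverging level. Section \ref{sec large} deals with the dimensions for which the Poisson limit fails. For $p\sim n^\beta$, $\beta>0$, and increments of variance $1/n$, these sections describe the $k$-th largest eigenvalue, $k$ fixed, as follows.
\begin{itemize}
\item If $\beta(1-\gamma^2)<1$, then $(\lambda_{(k)}-p/n)/(c_*bp)^{\gamma^2/2}$ converges to the $k$-th point of a Poisson process, with $c_*$ given in \eqref{cstar}. This includes $p\sim n$, however many moments the entries have. The constant $b$ equals $1$ for $\beta<2/\gamma^2-1$, where the eigenvalue comes from a long burst of volatility. It equals $E|Z|^{4/\gamma^2}$, with $Z$ standard normal, for $\beta>2/\gamma^2-1$, where the eigenvalue comes from a single return.
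\item If $\beta(1-\gamma^2)=1$, then $(\lambda_{(k)}-p/n)/\sqrt{p/n}$ has a non-degenerate limit, which depends on the sizes of the bursts and on the times at which they occur.
\item If $\beta(1-\gamma^2)>1$, the same quantity converges to a constant $E_*>2$. We do not determine the fluctuations around this constant.
\end{itemize}
In Section \ref{sec bulk} we let $p/n\to y\in(0,\infty)$. We show that the spectral distribution converges for every atomless random time change with bounded intensity, which settles the conjecture of \cite{ARV}. For the multifractal random walk the limit has a density on $(0,\infty)$, and its tail is asymptotic to $c_*u^{-2/\gamma^2}$.

Our main external inputs are the tail asymptotics of Gaussian multiplicative chaos \cite{BJ,Wong,Remy} and the matrix concentration inequality of Brailovskaya and van Handel \cite{BvH}. For background on multiplicative chaos see \cite{RV}, and for point processes see \cite{Res}.

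\section{Eigenvalues of sample covariance matrices of sign-symmetric processes}\label{sec general}

For each $n$, let $x=(X_1,\dots,X_n)^\T$ be a random vector with $EX_t^2=1/n$ whose law is invariant under a change of sign of any coordinate. Put $D=\sum_tX_t^2$. The rows $x_1^\T,\dots,x_p^\T$ of $\bX$ are independent copies of $x^\T$, and $D_i=\|x_i\|^2$. We write $\lambda_{(1)}\ge\lambda_{(2)}\ge\dots$ for the eigenvalues of $\bX\bX^\T$ and $D_{(1)}\ge D_{(2)}\ge\dots$ for its ordered diagonal entries. Throughout, $y_n=p/n$, the letter $C$ stands for constants independent of $n$, and for some $0<\beta_1<\beta_2$ and all large $n$,
\begin{equation}\label{poly}
n^{\beta_1}\le p\le n^{\beta_2}.
\end{equation}
In this section we assume that, for some $\kappa>1$,
\begin{equation}\label{mom}
P(D>u)\le Cu^{-\kappa}\quad(u>0),\qquad \max_tE[X_t^2D^\theta]\le\frac{C_\theta}{n}\quad(0<\theta<\kappa-1).
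\end{equation}
If $\kappa>2$, we also assume that
\begin{equation}\label{four}
\max_tEX_t^4=O(n^{-1-\eta})\quad\text{for some }\eta>0.
\end{equation}

We need the following form of the sharp concentration inequality of \cite{BvH}, which builds on \cite{BBvH}. The edge of the free model in that inequality has been expressed by Lehner's formula \cite{Leh}. Let $Y$ be a sum of independent centred symmetric $n\times n$ matrices of norm at most $R$. Let $\sigma^2=\|EY^2\|$, and let $v^2$ be the norm of the covariance matrix of the $n^2$ entries of $Y$. Then, for every deterministic positive definite $F$ and $u>0$, with probability at least $1-2ne^{-u}$,
\begin{equation}\label{bvh}
\begin{split}
\lambda_{\max}(Y)\le{}&\lambda_{\max}\big(F^{-1}+E[YFY]\big)\\
&+C\big(\sqrt{v\sigma}\,(\log n)^{3/4}+v\sqrt u+R^{1/3}\sigma^{2/3}u^{2/3}+Ru\big),
\end{split}
\end{equation}
where $C$ is universal.

Put $\Lambda=p^{1/\kappa}+\sqrt{y_n}$ and $L=n^{-\varepsilon}\Lambda$, where $0<\varepsilon<1/(8\kappa)$ is so small that $L\to\infty$. We call row $i$ \emph{heavy} if $D_i>L$, and then set $v_i=x_i/\|x_i\|$. Further let
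\[
\xi_i=x_i\1_{\{D_i\le L\}},\qquad W=\sum_{i=1}^p\big(\xi_i\xi_i^\T-E\xi_i\xi_i^\T\big),\qquad w_{st}=pE[X_s^2X_t^2;\,D\le L].
\]

\begin{lemma}\label{decomp}
Under the above assumptions the following hold.
\begin{enumerate}
\item[(i)] In operator norm, $\bX^\T\bX=y_nI+W+\sum_{i\ \mathrm{heavy}}D_iv_iv_i^\T+o(\Lambda)$.
\item[(ii)] If $A$ is a deterministic complex diagonal matrix of bounded norm, then the sum of $|v_i^\T Av_j|^2$ over all pairs of heavy rows $i\ne j$ tends to zero in mean.
\item[(iii)] For any deterministic $f_1,\dots,f_n>0$,
\[
\lambda_{\max}(\pm W)\le\max_t\Big(\frac1{f_t}+\sum_sw_{ts}f_s\Big)+o_P(\Lambda).
\]
In particular, $\|W\|\le C\sqrt{y_n}+o_P(\Lambda)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $pL^{-\kappa}\le n^{1/8}$. By \eqref{poly} we can fix $\theta<\kappa-1$ so close to $\kappa-1$ that $pL^{-1-\theta}\le n^{1/4}$.

(i) By sign symmetry, $y_nI-pE\xi_1\xi_1^\T$ is diagonal. Its entries are $pE[X_t^2;D>L]\le CpL^{-\theta}/n\le CLn^{-3/4}$.

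(ii) Let $q_t=E[X_t^2/D;\,D>L]$. Then $q_t\le CL^{-1-\theta}/n$ and $\sum_tq_t\le CL^{-\kappa}$. By sign symmetry, the mean in question is at most $Cp^2\sum_tq_t^2\le Cn^{-5/8}$.

(iii) Note that $\sum_sw_{ts}=pE[X_t^2D;\,D\le L]$. If $\kappa\le2$, this is at most $CpL^{1-\theta}/n\le C\Lambda^2n^{-3/4}$. If $\kappa>2$, it is at most $Cy_n$, and \eqref{four} gives $\max w_{st}\le Cy_nn^{-\eta}$. In both cases $\Lambda^{-2}\max w_{st}$ is bounded by a negative power of $n$.

Each $W_{tt}$ has variance at most $w_{tt}$ and is a sum of independent centred terms bounded by $L$. By Bernstein's inequality, $\max_t|W_{tt}|=o_P(\Lambda)$. Let $Y$ be the off-diagonal part of $W$. It is a sum of independent centred matrices of norm at most $L$. By sign symmetry the entries $Y_{st}$, $s<t$, are uncorrelated with variances $w_{st}$. Hence $v^2\le2\max w_{st}$, and for $F=\operatorname{diag}(f_t)$ the matrix $E[YFY]$ is diagonal with entries $\sum_{s\ne t}w_{ts}f_s$. In particular $\sigma\le C\Lambda$. Now apply \eqref{bvh} to $\pm Y$ with $u=2\log n$. The last assertion follows by optimizing over constant $f$.
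\end{proof}

Let $\Gamma_1<\Gamma_2<\dots$ be the points of a unit rate Poisson process on $(0,\infty)$. Point processes of eigenvalues are restricted to $(0,\infty]$, and $\delta_x$ is the unit mass at $x$.

\begin{theorem}\label{general}
Assume \eqref{poly}, \eqref{mom} and, if $\kappa>2$, \eqref{four}. Suppose that there are constants $a_n$ of exact order $p^{1/\kappa}$ with
\begin{equation}\label{ld}
pP(D>a_nv)\to v^{-\kappa}\quad\text{for all }v>0,
\end{equation}
and that $a_n/\sqrt{y_n}\to\infty$. Then
\begin{equation}\label{poisson}
\sum_{i=1}^p\delta_{(\lambda_{(i)}-y_n)/a_n}\tod\sum_{i=1}^\infty\delta_{\Gamma_i^{-1/\kappa}}.
\end{equation}
Moreover, fix $k$, let $u_k$ be a unit eigenvector for $\lambda_{(k)}$, and let $i_k$ be the row with $D_{i_k}=D_{(k)}$. Then
\[
\lambda_{(k)}=y_n+D_{(k)}+o_P(a_n),\qquad u_k(i_k)^2=(1+o_P(1))\frac{D_{(k)}}{y_n+D_{(k)}}.
\]
\end{theorem}

\begin{proof}
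By \eqref{ld} and \cite[Proposition 3.21]{Res}, the point process of the $D_i/a_n$ converges to the right side of \eqref{poisson}. Here $\Lambda$ is of order $a_n$ and $L=o(a_n)$. By Lemma \ref{decomp}(ii), the Gram matrix of the $v_i$ is $I+o_P(1)$ in norm. So the matrix with columns $v_i$ is within $o_P(1)$ of a matrix with orthonormal columns $\tilde v_i$, and Lemma \ref{decomp} yields
\[
\bX^\T\bX=y_nI+\sum_{i\ \mathrm{heavy}}D_i\tilde v_i\tilde v_i^\T+o_P(a_n).
\]
Since $\bX^\T\bX$ and $\bX\bX^\T$ have the same non-zero eigenvalues, Weyl's inequality proves the statements on eigenvalues. The gaps next to $D_{(k)}$ are of order $a_n$ in probability. Therefore the $k$-th unit eigenvector $r_k$ of $\bX^\T\bX$ is $\pm v_{i_k}+o_P(1)$, and we conclude from $u_k=\pm\bX r_k/\sqrt{\lambda_{(k)}}$.
\end{proof}

\section{Multifractal random walks}\label{sec mrw}

Fix $\gamma^2\in(0,2)$ and an integral scale $\tau>0$, and put $\kappa=2/\gamma^2$. Let $\omega$ be the centred generalized Gaussian field on $\R$ whose covariance at lag $h$ is
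\begin{equation}\label{kernel}
\log_+\frac{\tau}{|h|}=\int_0^\tau\Big(1-\frac{|h|}{r}\Big)_+\frac{dr}{r}+\Big(1-\frac{|h|}{\tau}\Big)_+.
\end{equation}
Let $M(dt)=\exp(\gamma\omega(t)-\frac{\gamma^2}{2}E\omega(t)^2)\,dt$ be its multiplicative chaos \cite{Kah}. Let $Z,Z_1,Z_2,\dots$ be iid symmetric variables, independent of $M$, with variance one and all moments finite. In this section and the next,
\begin{equation}\label{model}
X_t=\sqrt{m_t}\,Z_t,\qquad m_t=M(I_t),\qquad I_t=\Big(\frac{t-1}{n},\frac tn\Big],\qquad T=M[0,1].
\end{equation}
For Gaussian $Z$, the $X_t$ are distributed as the increments of the multifractal random walk $B(M[0,\cdot\,])$, where $B$ is an independent Brownian motion.

We use four known facts. For the first three see \cite{Kah,BM,RV}.
\begin{enumerate}
\item[(M1)] $M$ is stationary and atomless, $EM(dt)=dt$, and $ET^q<\infty$ for $0<q<\kappa$.
\item[(M2)] Let $r\le\tau$ and $\ell=\log(\tau/r)$. The family $(M(rA/\tau))_{A\subset[0,\tau]}$ has the law of $(e^{S_r}M(A))_{A\subset[0,\tau]}$, where $S_r\sim N(-(1+\gamma^2/2)\ell,\gamma^2\ell)$ is independent of $M$.
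\item[(M3)] Let $K(s,t)=\max(1,\tau/|s-t|)^{\gamma^2}$. For non-negative functionals $F$ we have $E[M(dt)F(M)]=E[F(K(t,\cdot)M)]\,dt$.
\item[(M4)] For every interval $J$ of length $|J|<\tau$, as $u\to\infty$,
\begin{equation}\label{cstar}
P(M(J)>u)\sim c_*|J|u^{-\kappa},\qquad c_*=\frac{(2\pi\tau)^{\kappa-1}}{\Gamma(1-1/\kappa)^{\kappa}}.
\end{equation}
\end{enumerate}
The power law in (M4) is due to Barral and Jin \cite{BJ}. The constant follows from the universal tail formula of Wong \cite{Wong} and the Fyodorov--Bouchaud formula proved by Remy \cite{Remy}.

By (M2), $EM[0,r]^q=C_qr^{\zeta(q)}$ for $r\le\tau$ and $0<q<\kappa$, where $\zeta(q)=(1+\gamma^2/2)q-\gamma^2q^2/2$. Note that $\zeta(1)=\zeta(\kappa)=1$ and that $\zeta>1$ on $(1,\kappa)$.

The next two lemmas show that a cell $I_t$ and its complement are rarely large together. Mixed moments as in part (a) also appear in \cite{BJ}.

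\begin{lemma}\label{mixed}
Fix $0<\theta<\min(1,\kappa-1)$, and put $q=\kappa-\theta$ and $\chi=\zeta(q)-1>0$.
\begin{enumerate}
\item[(a)] If $I$ and $J$ are disjoint bounded intervals, then $E[M(I)^qM(J)^\theta]<\infty$.
\item[(b)] Let $I$ be an interval of length $r$, let $R\ge1$, and let $J_R$ be the set of points whose distance from $I$ lies in $[Rr,1]$. Then $E[M(I)^qM(J_R)^\theta]\le CrR^{-\chi}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $d\le\tau$, and let $I,J$ be intervals at distance at least $d$ which lie in an interval $H$ of length $Ad$. We claim that
\begin{equation}\label{base}
E[M(I)^qM(J)^\theta]\le C_A\,d\,(|I|/d)^{1+\chi}(|J|/d)^\theta.
\end{equation}
Split $\omega=\omega'+\omega''$ into independent fields, where the covariance of $\omega''$ is the part $r<d$ of the integral in \eqref{kernel}. The field $\omega'$ is continuous and has variance $V=1+\log(\tau/d)$, and its covariance at lag $h$ differs from $V$ by at most $|h|/d$. We have $M=e^{\gamma\omega'-\gamma^2V/2}M''$, where $M''$ is the chaos of $\omega''$.

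Fix $s_0\in H$. By Dudley's bound and Gaussian concentration, the exponential moments of $\sup_H(\omega'-\omega'(s_0))$ are bounded in terms of $A$. Tilting the law by $e^{\kappa\gamma\omega'(s_0)}$ shifts these increments by at most $\kappa\gamma A$. Hence
\[
E\sup_He^{\kappa(\gamma\omega'-\gamma^2V/2)}\le C_Ae^{(\kappa-1)V}\le C_Ad^{1-\kappa}.
\]
The variables $M''(I)$ and $M''(J)$ are independent, and $EM''(J)^\theta\le|J|^\theta$. Adding to $\omega''$ an independent field with covariance $(1-|h|/d)_+$ produces the chaos with integral scale $d$, whose conditional mean given $\omega''$ is $M''$. So Jensen's inequality and (M2) give $EM''(I)^q\le C_Ad^q(|I|/d)^{1+\chi}$. The product of these three bounds is \eqref{base}.

For (a), by \eqref{base} only the case $I=[-1,0)$, $J=(0,1]$ needs attention. Let $I^i=[-2^{-i},-2^{-i-1})$ and $J^j=(2^{-j-1},2^{-j}]$. Then \eqref{base}, with $d$ of order $2^{-\min(i,j)}$, gives $E[M(I^i)^qM(J^j)^\theta]\le C2^{-\theta\max(i,j)}$. Sum over $j$ by subadditivity and over $i$ by Minkowski's inequality.

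For (b), cover $J_R$ on either side of $I$ by intervals whose length and distance from $I$ both equal $2^jRr\le1$, $j\ge0$. By \eqref{base} with $d=\min(\tau,1)2^jRr$, each contributes at most $Cr(2^jR)^{-\chi}$.
\end{proof}

If $Y\ge0$ is independent of $S_r$ and $\phi_Y(v)=e^{\kappa v}P(Y>e^v)$, then tilting by $e^{\kappa S_r}$ gives
\begin{equation}\label{tilt}
u^\kappa P(e^{S_r}Y>u)=\frac r\tau E\phi_Y(\log u-\tilde S_r),\qquad\tilde S_r\sim N\big((1-\gamma^2/2)\ell,\gamma^2\ell\big).
\end{equation}

\begin{lemma}\label{dichotomy}
As $n\to\infty$,
\[
\sup_{u>0}\,u^\kappa\sum_{t=1}^nP(m_t>u,\ T-m_t>u)\to0.
\]
\end{lemma}

\begin{proof}
Fix $R\ge1$. Let $N_t$ be the mass of the points outside $I_t$ within distance $R/n$ of it, and let $F_t$ be the mass of the points at distance between $R/n$ and $1$. Then $T-m_t\le N_t+F_t$. By Lemma \ref{mixed}(b) and Markov's inequality,
\[
u^\kappa\sum_tP(m_t>u,\ F_t>u/2)\le CR^{-\chi}.
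\]
By (M2) with $r=(2R+1)/n$, the variable $\min(m_t,2N_t)$ has the law of $e^{S_r}Y$, where the law of $Y$ does not depend on $n$ or $t$. Lemma \ref{mixed}(a) shows that $\int\phi_Y=EY^\kappa/\kappa<\infty$. The density of $\tilde S_r$ is $O((\log n)^{-1/2})$, so \eqref{tilt} yields
\[
u^\kappa\sum_tP(m_t>u,\ N_t>u/2)\le C_R(\log n)^{-1/2}.
\]
Let first $n\to\infty$ and then $R\to\infty$.
\end{proof}

We can now state the large deviation result. Let $\Phi$ be the standard normal distribution function, and define
\begin{equation}\label{bn}
b_n(u)=1+\big(E|Z|^{2\kappa}-1\big)\Phi_n(u),\qquad\Phi_n(u)=\Phi\bigg(\frac{\log u-(1-\gamma^2/2)\log n}{\gamma\sqrt{\log n}}\bigg).
\end{equation}
These quantities change by $o(1)$ if $u$ is multiplied by a factor bounded away from $0$ and $\infty$. For an interval $J\subset[0,1]$ write $D(J)=\sum_{t/n\in J}X_t^2$.

\begin{theorem}\label{ldthm}
For every interval $J\subset[0,1]$ and every sequence $u=u_n\to\infty$,
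\[
P(D(J)>u)=u^{-\kappa}\big(c_*|J|\,b_n(u)+o(1)\big).
\]
\end{theorem}

\begin{proof}
Passing to subsequences, we may assume that $\Phi_n(u)\to\varphi\in[0,1]$. We say that variables $A=A_n\ge0$ have \emph{weight} $a$ if $u^\kappa P(A>vu)\to av^{-\kappa}$ for all $v>0$. Suppose that $\min(A,B)$ has weight zero. Then, for $0<\eta<v$ and up to errors $o(u^{-\kappa})$,
\begin{align*}
P(A>vu)+P(B>vu)&\le P(A+B>vu)\\
&\le P(A>(v-\eta)u)+P(B>(v-\eta)u).
\end{align*}
So if two of $A$, $B$, $A+B$ have a weight, then so does the third, and the weights add. By Lemma \ref{mixed}(a), this extends (M4) to all bounded intervals. By monotonicity, $\sum_{t/n\in J}m_t$ has weight $c_*|J|$.

Let $U=m_{t^*}$ be the largest term of this sum, $U'$ the second largest, and $V$ the sum of all terms except $U$. By Lemma \ref{dichotomy}, both $U'$ and $\min(U,V)$ have weight zero, and
\[
P(U>vu)=\sum_{t/n\in J}P(m_t>vu)+o(u^{-\kappa}).
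\]
Apply \eqref{tilt} with $r=1/n$ and $Y=M[0,\tau]$. The function $\phi_Y$ is bounded, with limits $0$ at $-\infty$ and $c_*\tau$ at $+\infty$, and the variance of $\tilde S_r$ diverges. Hence $n(vu)^\kappa P(m_t>vu)\to c_*\varphi$. Thus $U$ has weight $c_*|J|\varphi$, and consequently $V$ has weight $c_*|J|(1-\varphi)$.

The variable $Z_{t^*}$ is independent of $M$, and $P(U>s)\le P(T>s)\le Cs^{-\kappa}$ for all $s>0$. Conditioning on $Z_{t^*}$ and using dominated convergence, we find that $UZ_{t^*}^2$ has weight $c_*|J|\varphi E|Z|^{2\kappa}$ and that $\min(UZ_{t^*}^2,V)$ has weight zero. So $UZ_{t^*}^2+V$ has weight $c_*|J|(1-\varphi+\varphi E|Z|^{2\kappa})$.

It remains to show that $|Q|$ has weight zero, where
\[
Q=D(J)-UZ_{t^*}^2-V=\sum_{t/n\in J,\ t\ne t^*}m_t(Z_t^2-1).
\]
For an integer $k>\kappa$, the Marcinkiewicz--Zygmund inequality gives $E[Q^{2k}\mid M]\le C(U'T)^k$. Hence, for any $\eta>0$,
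\[
P(|Q|>vu)\le P(U'>\eta u)+E\min\Big(1,C\Big(\frac{\eta T}{v^2u}\Big)^k\Big)\le u^{-\kappa}\big(o(1)+C(\eta/v^2)^\kappa\big).
\]
Letting $\eta\to0$ completes the proof.
\end{proof}

From now on we use the normalizing sequence
\begin{equation}\label{an}
a_n=\big(c_*\,b_n(p^{\gamma^2/2})\,p\big)^{\gamma^2/2}.
\end{equation}

\begin{theorem}\label{mrw}
For every $\gamma^2\in(0,2)$ and $p$ satisfying \eqref{poly}, the process \eqref{model} satisfies \eqref{mom}, \eqref{ld} and, if $\gamma^2<1$, \eqref{four}. If moreover $p^{1-\gamma^2}=o(n)$, then
\begin{equation}\label{mrwpoisson}
\sum_{i=1}^p\delta_{(\lambda_{(i)}-p/n)/a_n}\tod\sum_{i=1}^\infty\delta_{\Gamma_i^{-\gamma^2/2}}.
\end{equation}
In that case, for fixed $k$, $\|u_k\|_\infty$ tends in probability to $1$ if $p^{1-\gamma^2/2}/n\to0$, and to $0$ if $p^{1-\gamma^2/2}/n\to\infty$.
\end{theorem}

\begin{proof}
Theorem \ref{ldthm} gives \eqref{ld}. By Jensen's inequality, $E[D^r\mid M]\le C_rT^r$ for all $r>0$. Taking $r>\kappa$ we get $P(D>u)\le E\min(1,C(T/u)^r)\le Cu^{-\kappa}$. The Cauchy--Schwarz inequality, applied conditionally on $M$, and (M3) give
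\[
E[X_t^2D^\theta]\le CE[m_tT^\theta]=C\int_{I_t}E\Big(\int_0^1K(s,v)M(dv)\Big)^\theta ds.
\]
The part of the inner integral with $2^{-j-1}<|v-s|\le2^{-j}$ has $\theta$-th moment at most
\[
C2^{j\gamma^2\theta-j\zeta(\theta)}=C2^{-j(\zeta(1+\theta)-1)}.
\]
This decays geometrically for $0<\theta<\kappa-1$, which proves \eqref{mom}. If $\gamma^2<1$, then $EX_t^4\le Cn^{-\zeta(2)}=Cn^{\gamma^2-2}$, which is \eqref{four}.

The condition $p^{1-\gamma^2}=o(n)$ says that $a_n/\sqrt{y_n}\to\infty$, so Theorem \ref{general} applies. For the last assertion use $u_k(i_k)^2\le\|u_k\|_\infty^2\le D_{(1)}/\lambda_{(k)}$, and note that $y_n/a_n$ is of order $p^{1-\gamma^2/2}/n$.
\end{proof}

\begin{remark}
If $p$ is of exact order $n^\beta$, then
\[
b_n(p^{\gamma^2/2})\to b=\begin{cases}1,&\beta<2/\gamma^2-1,\\ \frac12\big(1+E|Z|^{4/\gamma^2}\big),&\beta=2/\gamma^2-1,\\ E|Z|^{4/\gamma^2},&\beta>2/\gamma^2-1.\end{cases}
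\]
Unlike the constant $b$ of \cite{DP}, this one depends on the dimension. In the first case the mass of an extreme row is spread over many cells, and the noise averages out. In the last case it sits in one cell. For $p$ proportional to $n$ the change occurs at $\gamma^2=1$, that is, at tail index four. Muzy, Bacry and Kozhemyak \cite{MBK} observed earlier that the apparent tail of single increments depends on how the number of independent samples compares with the resolution.
\end{remark}

\section{The largest eigenvalues in the case when $p^{1-\gamma^2}$ is at least of order $n$}\label{sec large}

Here we keep \eqref{poly} and assume that
\begin{equation}\label{rho}
a_n/\sqrt{y_n}\to\rho\in[0,\infty).
\end{equation}
This forces $\gamma^2<1$, so that $\cK f(t)=\int_0^1K(t,s)f(s)\,ds$ defines a bounded operator on $C[0,1]$. Put
\[
E_*=\inf_{f\in C[0,1],\ f>0}\ \max_{t\in[0,1]}\Big(\frac1{f(t)}+\cK f(t)\Big).
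\]
Integrating over $t$ shows that $E_*\ge2\int_0^1\sqrt{\cK1}>2$. For large $|z|$ the contraction principle shows that
\begin{equation}\label{qve}
g_z=\frac1{z-\cK g_z}
\end{equation}
has a unique continuous solution with $\|g_z\|_\infty\le2/|z|$, which is analytic in $z$. This is a quadratic vector equation in the sense of \cite{AEK}. We shall see that $g_z(t)$ continues analytically to a positive decreasing function of $z>E_*$.

\begin{lemma}\label{resolvent}
Let $\hat W=W/\sqrt{y_n}$ and $G(z)=(z-\hat W)^{-1}$. If $\operatorname{Im}z$ is large enough, then
\begin{equation}\label{iso}
\sup_{v,w}E\Big|v^\T G(z)w-\sum_tv(t)w(t)g_z(t/n)\Big|\to0,
\end{equation}
where the supremum is over deterministic unit vectors. Every fixed number of largest eigenvalues of $\hat W$ converges to $E_*$ in probability. Moreover, $g_z(t)=\int(z-\lambda)^{-1}\mu_t(d\lambda)$ for a weakly continuous family of probability measures $\mu_t$ on an interval $[-C,E_*]$.
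\end{lemma}

\begin{proof}
Let $k_{st}=w_{st}/y_n=nE[X_s^2X_t^2;\,D\le L]$. Then $\max k_{st}\to0$, and the row sums of $(k_{st})$ are bounded. By (M3), $E[X_s^2X_t^2]=\int_{I_s}\int_{I_t}K$ for $s\ne t$. The truncation lowers a row sum by $nE[X_t^2D;D>L]\le CL^{1-\theta}$, where $1<\theta<\kappa-1$. Therefore
\begin{equation}\label{kconv}
\max_t\Big|\sum_sk_{ts}f(s/n)-\cK f(t/n)\Big|\to0\quad\text{for }f\in C[0,1].
\end{equation}

Write $\xi=y_n^{-1/4}\xi_1$ and $\Sigma=E\xi\xi^\T$. Since $\Lambda$ is of order $\sqrt{y_n}$, we have $\|\xi\|^2\le R:=L/\sqrt{y_n}\to0$. Also $\Sigma$ is diagonal and $p\|\Sigma\|^2\le1/n$. Let $\operatorname{Im}z\ge1$ and $G'=(z-\hat W+\xi\xi^\T)^{-1}$, which is independent of $\xi$. With $Q=\xi^\T G'\xi$ we have $|Q|\le\|\xi\|^2$ and
\[
G-G'=\frac{G'\xi\xi^\T G'}{1-Q},\qquad\xi^\T G=\frac{\xi^\T G'}{1-Q}.
\]
Sign symmetry gives $pE|a^\T\xi|^4\le3\max k_{st}$ for deterministic $\|a\|\le1$. By the Efron--Stein inequality, the variance of $v^\T Gw$ is thus at most $C\max k_{st}\to0$. Sign symmetry also shows that $EG$ is diagonal, with entries $\bar g_t$, say. Taking expectations in $zG-I=\hat WG$, we obtain
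\[
z\bar g_t-1=pE\Big[\xi(t)\,(G'\xi)(t)\,\frac{Q}{1-Q}\Big]+p\Sigma_{tt}E(G'-G)_{tt}.
\]
The last term is at most $2p\|\Sigma\|^2$ in modulus. The matrix $pE[\|\xi\|^2\xi\xi^\T]$ is diagonal with bounded entries $\sum_sk_{ts}$. So by the Cauchy--Schwarz inequality, replacing $Q/(1-Q)$ by $Q$ costs $O(R)$. Finally,
\[
pE\big[\xi(t)(G'\xi)(t)Q\mid G'\big]=G'_{tt}\sum_sk_{ts}G'_{ss}+2\sum_{s\ne t}k_{ts}(G'_{ts})^2,
\]
and the second sum is $O(\max k_{st})$. Since $\|G-G'\|\le R$, the variance bound gives
\[
z\bar g_t-1=\bar g_t\sum_sk_{ts}\bar g_s+o(1)
\]
uniformly in $t$. By \eqref{qve} and \eqref{kconv}, the numbers $g_z(t/n)$ satisfy the same relation. Both families are bounded by $2/\operatorname{Im}z$. Subtracting the two relations shows that $\max_t|\bar g_t-g_z(t/n)|\to0$ for large $\operatorname{Im}z$. This proves \eqref{iso}.

By Lemma \ref{decomp}(iii), $\|\hat W\|\le C+o_P(1)$. Hence $g_z(t)$, as a limit of expected diagonal resolvent entries, is the Stieltjes transform of a probability measure $\mu_t$ on $[-C,C]$. It is weakly continuous in $t$, because $g_z$ is continuous. Let $E'=\sup_t\max\operatorname{supp}\mu_t$. By analytic continuation, \eqref{qve} holds for real $z>E'$, where $g_z$ is positive and continuous. So $E_*\le E'$.

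By \eqref{iso}, the spectral distribution of $\hat W$ converges in probability to $\int_0^1\mu_t\,dt$. By weak continuity this measure charges every neighbourhood of $E'$. Thus the $k$-th largest eigenvalue of $\hat W$ is at least $E'-o_P(1)$. On the other hand, Lemma \ref{decomp}(iii) with $f_t=f(t/n)/\sqrt{y_n}$ and \eqref{kconv} give $\lambda_{\max}(\hat W)\le E_*+o_P(1)$. Hence $E'=E_*$, and the proof is complete.
\end{proof}

The next lemma locates the bursts in time. For a heavy row let $\nu_i=\sum_tv_i(t)^2\delta_{t/n}$, a point of the compact space $\mathcal P$ of probability measures on $[0,1]$. Let $U_1,U_2,\dots$ be iid uniform on $[0,1]$ and independent of $(\Gamma_i)$.

\begin{lemma}\label{location}
If $\rho>0$, the point process of the pairs $(D_i/a_n,\nu_i)$, $i$ heavy, converges on $(0,\infty]\times\mathcal P$ to that of the pairs $(\Gamma_i^{-1/\kappa},\delta_{U_i})$.
\end{lemma}

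\begin{proof}
Partition $[0,1]$ into intervals $J_1,\dots,J_m$ of length $1/m$, and let $u=\eta a_n$ with $\eta>0$. The variable
\[
(D-u)_+-\sum_j(D(J_j)-u)_+
\]
is non-negative, and it is at least $u$ if two of the $D(J_j)$ exceed $u$. By Theorem \ref{ldthm}, \eqref{mom} and dominated convergence,
\[
E(D(J)-u)_+=\frac{u^{1-\kappa}}{\kappa-1}\big(c_*|J|b_n(u)+o(1)\big).
\]
The main term is additive in $J$. So with probability $1-o(1/p)$, at most one $D(J_j)$ exceeds $\eta a_n$. On $\{D>va_n\}$, with $v>m\eta$, one interval then carries all but $m\eta a_n$ of $D$. The probability that $D>va_n$ and that this interval is $J_j$ lies, up to $o(1/p)$, between $P(D(J_j)>va_n)$ and $P(D(J_j)>(v-m\eta)a_n)$.

Use Theorem \ref{ldthm}, and let $\eta\to0$ and then $m\to\infty$. It follows that $pP(D_1>va_n,\ \nu_1\in\cdot\,)$ converges weakly to $v^{-\kappa}P(\delta_{U_1}\in\cdot\,)$. Now apply \cite[Proposition 3.21]{Res}.
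\end{proof}

\begin{theorem}\label{critical}
Assume \eqref{poly} and \eqref{rho}. Let $z_i$ be the solution $z>E_*$ of
\[
\rho\,\Gamma_i^{-\gamma^2/2}\,g_z(U_i)=1
\]
if there is one, and let $z_i=E_*$ otherwise. Denote these numbers in decreasing order by $z_{(1)}\ge z_{(2)}\ge\dots$. Then, for every fixed $k$,
\[
\frac{1}{\sqrt{p/n}}\Big(\lambda_{(1)}-\frac pn,\dots,\lambda_{(k)}-\frac pn\Big)\tod(z_{(1)},\dots,z_{(k)}).
\]
In particular, all limits equal $E_*$ if $\rho=0$, and
\[
P(z_{(1)}\le z)=\exp\Big(-\rho^{2/\gamma^2}\int_0^1g_z(t)^{2/\gamma^2}dt\Big),\qquad z>E_*.
\]
\end{theorem}

\begin{proof}
By Lemma \ref{decomp}(i), we have to study the eigenvalues of $\hat W+y_n^{-1/2}\sum_{i\ \mathrm{heavy}}D_iv_iv_i^\T$. If $\rho=0$, the second term is $o_P(1)$ by Lemma \ref{decomp}(ii), and Lemma \ref{resolvent} gives the result.

Let $\rho>0$, fix $\eta>0$, and let $\operatorname{Im}z$ be large. If rows $i$ and $j$, possibly equal, are heavy, then $G(z)$ coincides with the resolvent obtained by setting $\xi_i=\xi_j=0$. The latter is independent of these two rows. It always differs from $G(z)$ by at most $2L/\sqrt{y_n}$ in norm, so it satisfies \eqref{iso}. The expected number of pairs with $D_i,D_j>\eta a_n$ is bounded. By a union bound and Lemma \ref{decomp}(ii), simultaneously for all such pairs,
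\begin{equation}\label{pairs}
v_i^\T G(z)v_j=\1_{\{i=j\}}\int g_z\,d\nu_i+o_P(1).
\end{equation}
With probability tending to one, the spectrum of $\hat W$ lies in any given neighbourhood of $[-C,E_*]$. Vitali's theorem, applied along almost surely convergent subsequences, therefore extends \eqref{pairs} to real $z>E_*$.

Fix $m\ge k$, relabel the rows so that $D_1\ge D_2\ge\dots$, and put
\[
\theta_i=D_i/\sqrt{y_n},\qquad A_m=\hat W+\sum_{i\le m}\theta_iv_iv_i^\T.
\]
For $z>\lambda_{\max}(\hat W)$, conjugating $z-A_m$ by $G(z)^{1/2}$ shows that $A_m$ has as many eigenvalues above $z$ as the $m\times m$ matrix $(\sqrt{\theta_i\theta_j}\,v_i^\T G(z)v_j)$ has above $1$. By \eqref{pairs} and Lemma \ref{location}, this matrix converges in law to $\operatorname{diag}(\rho\Gamma_i^{-1/\kappa}g_z(U_i))$, jointly for finitely many $z>E_*$. Almost surely no entry of the limit equals $1$. So the counts converge jointly to $\#\{i\le m:z_i>z\}$. Since $A_m\ge\hat W$, the $k$-th largest eigenvalue of $A_m$ is at least $E_*-o_P(1)$. Hence the $k$ largest eigenvalues of $A_m$ converge in law to the $k$ largest of $z_1,\dots,z_m$.

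By Lemma \ref{decomp}(ii), the omitted heavy rows contribute a matrix of norm at most $(1+o_P(1))\theta_{m+1}$, which converges in law to $\rho\Gamma_{m+1}^{-1/\kappa}$. Also $z_i\le E_*+\rho\Gamma_i^{-1/\kappa}$, because $g_z\le1/(z-E_*)$. Let $m\to\infty$.
\end{proof}

The reduction to an $m\times m$ matrix is the usual one for finite rank perturbations \cite{BGN}. For iid entries with tail index exactly four, deformed Fr\'echet laws were found by Diaconu \cite{Dia} and Han \cite{Han}. Here they occur at every tail index $4/\gamma^2>4$, at a dimension that depends on the index.

\begin{corollary}
Let $\gamma^2\in(0,2)$ and assume only \eqref{poly}. Then \eqref{mrwpoisson} holds if and only if $p^{1-\gamma^2}=o(n)$.
\end{corollary}

\begin{proof}
Sufficiency is Theorem \ref{mrw}. If the condition fails, then \eqref{rho} holds along a subsequence. Along it, for every $k$, we have $(\lambda_{(k)}-p/n)/a_n>1/(1+\rho)$ with probability tending to one. This is incompatible with \eqref{mrwpoisson}.
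\end{proof}

\section{The limiting spectral distribution}\label{sec bulk}

In this section $p/n\to y\in(0,\infty)$. We keep \eqref{model}, but at first $M$ is any random measure on $[0,1]$ such that
\begin{equation}\label{clock}
M\text{ is almost surely atomless and }EM(dt)\le C_0\,dt.
\end{equation}
For bounded measurable $g\ge0$, let $h_g\in[0,C_0]$ be the Lebesgue density of the measure $A\mapsto E[M(A)/(1+\int g\,dM)]$. By \eqref{clock}, changing $g$ on a null set almost surely leaves $\int g\,dM$ unchanged.

The proof below uses the classical device of leaving out one row, as in \cite{BZ}. No condition on higher moments of $M$ is needed, since stability of the limiting equation will follow from convexity.

\begin{theorem}\label{lsd}
Assume \eqref{clock}. For every $s>0$ the equation
\begin{equation}\label{fix}
g=\frac1{s+yh_g}
\end{equation}
has a bounded non-negative solution $g^{(s)}$, unique up to null sets. The empirical spectral distribution of $\bX\bX^\T$ converges weakly, almost surely, to the probability measure $\mu$ on $[0,\infty)$ given by
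\begin{equation}\label{stieltjes}
\int\frac{\mu(d\lambda)}{s+\lambda}=\frac1s\,E\,\frac{1}{1+\int g^{(s)}dM},\qquad s>0.
\end{equation}
\end{theorem}

\begin{proof}
Fix $s$, and let $\Psi g$ be the right side of \eqref{fix}. It takes values in $[1/(s+yC_0),1/s]$. If $g'\le cg$ with $c\ge1$, then $h_{g'}\ge h_g/c$. The weighted inequality of arithmetic and geometric means then gives $\Psi g'\le c^\vartheta\Psi g$, where $\vartheta=yC_0/(s+yC_0)<1$. So $\Psi$ is a contraction for the metric $\|\log g-\log g'\|_\infty$, and it has a unique fixed point $g=g^{(s)}$.

Let $x=x_1$, $G=(s+\bX^\T\bX)^{-1}$ and $G'=(s+\bX^\T\bX-xx^\T)^{-1}$. Let $g_n$ be the step function equal to $EG'_{tt}$ on $I_t$. By Jensen's inequality, $1/(s+y_nC_0)\le g_n\le1/s$. We first show that
\begin{equation}\label{quad}
x^\T G'x-\int g_n\,dM\to0\quad\text{in probability}.
\end{equation}
Since $M$ has no atoms, $\Delta_n=T\max_tm_t\to0$ almost surely. Given $M$ and $G'$, the variable $x^\T G'x$ has mean $\sum_tm_tG'_{tt}$ and variance at most $C\sum_{t,r}m_tm_r(G'_{tr})^2\le C\Delta_n$. Next,
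\[
G'_{tt}-G_{tt}=\frac{(G'x)(t)^2}{1+x^\T G'x}\ge0,\qquad\sum_t(G'_{tt}-G_{tt})\le\frac1s.
\]
So $\sum_t(G'_{tt}-G_{tt})^2$ is bounded, and its conditional mean is at most $C\sum_t(\sum_r(G'_{tr})^2m_r)^2\le C\Delta_n$. Its mean therefore tends to zero. By the Efron--Stein inequality, $n^{-1}\sum_t\operatorname{Var}G_{tt}\to0$, and the same follows for $G'$. As $M$ is independent of $G'$ and $Em_t\le C_0/n$, this gives $E\sum_tm_t|G'_{tt}-EG'_{tt}|\to0$. Thus \eqref{quad} holds.

The identity $(s+\bX^\T\bX)G=I$ yields
\[
sEG_{tt}+pE\,\frac{x(t)\,(G'x)(t)}{1+x^\T G'x}=1.
\]
We have $\sum_t|x(t)(G'x)(t)|\le D/s$. The variables $D$ are uniformly integrable, because $D\to T$ in probability and $ED=ET$. By \eqref{quad}, we may therefore replace the denominator by $1+\int g_n\,dM$, with an error whose average modulus over $t$ tends to zero. After this replacement the expectation equals $EG'_{tt}\int_{I_t}h_{g_n}$. Hence the bounded function $\mathcal R_n=sg_n+yg_nh_{g_n}-1$ satisfies
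\[
\sum_t\Big|\int_{I_t}\mathcal R_n\Big|\to0.
\]
Now $\log g_n$ is bounded and constant on each $I_t$, and $\log g$ is the $L^1$-limit of its averages over the $I_t$. So $\int\mathcal R_n(\log g_n-\log g)\to0$.

The functional $\phi\mapsto E\log(1+\int e^\phi dM)$ is convex, and its gradient at $\log g$ is $gh_g$. Therefore $\int(g_nh_{g_n}-gh_g)(\log g_n-\log g)\ge0$. Together with $sg+ygh_g=1$, this implies
\[
\int\mathcal R_n(\log g_n-\log g)\ge s\int(g_n-g)(\log g_n-\log g)\ge s^2\|g_n-g\|_2^2.
\]
Thus $g_n\to g$ in $L^2$, and $E|\int(g_n-g)\,dM|\to0$.

The first diagonal entry of $(s+\bX\bX^\T)^{-1}$ is $s^{-1}(1+x^\T G'x)^{-1}$. So the mean of $p^{-1}\operatorname{tr}(s+\bX\bX^\T)^{-1}$ converges to the right side of \eqref{stieltjes}. Changing one row changes the trace by at most $2/s$, and McDiarmid's inequality gives almost sure convergence. No mass escapes, since $s$ times the right side of \eqref{stieltjes} tends to $1$ as $s\to\infty$.
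\end{proof}

\begin{remark}
The spectral distribution also converges for every stationary atomless random measure on $\R$, even with infinite mean. Indeed, for $l>0$ the stationary measure $\1_{\{M[t,t+1/2]\le l\}}M(dt)$ gives mass at most $l$ to $[0,1/2]$, so its intensity is at most $2l$. With the mirror image of this bound, it follows that $M\1_{\{T\le l\}}$ satisfies \eqref{clock} with $C_0=2l$. By the rank inequality, this truncation asymptotically changes the spectral distribution function by at most $P(T>l)$, and we may let $l\to\infty$.
\end{remark}

For the tail of $\mu$ we use an elementary counting bound. Write $N(A,u)$ for the number of eigenvalues of $A$ above $u$. Let $A=\Theta^{1/2}(I+B)\Theta^{1/2}$, with $\Theta$ positive diagonal and $B$ symmetric, and let $0<\eta<1$. At most $\eta^{-2}\operatorname{tr}B^2$ eigenvalues of $B$ lie outside $[-\eta,\eta]$. Hence
\begin{equation}\label{count}
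N\Big(\Theta,\frac u{1-\eta}\Big)-\frac{\operatorname{tr}B^2}{\eta^2}\le N(A,u)\le N\Big(\Theta,\frac u{1+\eta}\Big)+\frac{\operatorname{tr}B^2}{\eta^2}.
\end{equation}

\begin{theorem}\label{tail}
Assume \eqref{clock}, and suppose that $P(T>u)$ is regularly varying. Then $\mu(u,\infty)\sim P(T>u)$ as $u\to\infty$.
\end{theorem}

\begin{proof}
Suppose first that $T\le l$. There is a $C_1$, depending only on $yC_0$, such that $\Psi$ is a contraction of the complex ball $\|g\|_\infty\le2/|s|$ for all complex $s$ with $|s|\ge C_1(1+l)$. Indeed, on this ball $|\int g\,dM|\le1/2$, so that $|h_g|\le2C_0$ and $|h_g-h_{g'}|\le4C_0l\|g-g'\|_\infty$. Hence \eqref{stieltjes} continues analytically to these $s$, and $\mu$ is supported in $[0,C_1(1+l)]$.

In general, let $T_i$ be the total mass belonging to row $i$. Split $\bX^\T\bX=S'+S''$, where $S''$ collects the rows with $T_i>l$. By Theorem \ref{lsd} and the first step, applied to $M\1_{\{T\le l\}}$, we have $N(S',2C_1(1+l))=o(p)$. By Weyl's inequalities,
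\[
N(S'',u)\le N(\bX^\T\bX,u)\le N\big(S'',u-2C_1(1+l)\big)+o(p).
\]
The Gram matrix of the rows in $S''$ is $\Theta^{1/2}(I+B)\Theta^{1/2}$ with $\Theta=\operatorname{diag}(T_i)$, and
\begin{align*}
E\operatorname{tr}B^2&\le pE\big[(D/T-1)^2;\,T>l\big]+p^2\sum_t\big(E[m_t/T;\,T>l]\big)^2\\
&\le o(p)+\frac{p^2C_0}{nl}P(T>l).
\end{align*}
Take $l=\eta u$ with $\eta$ small, apply \eqref{count}, take expectations and let $n\to\infty$. For large continuity points $u$ of $\mu$, we find that $\mu(u,\infty)$ lies between $P(T>(1+C\eta)u)$ and $P(T>(1-C\eta)u)$, up to an error $C\eta^{-3}u^{-1}P(T>\eta u)$. By regular variation this error is $o(P(T>u))$. Let $u\to\infty$ and then $\eta\to0$.
\end{proof}

We return to the multifractal random walk. For $\gamma^2<1/3$, the convergence in (i) below is the theorem of \cite{ARV}, written in a different spectral parameter. Part (iii) connects the tail of $\mu$ with the largest eigenvalues.

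\begin{corollary}
Let $M$ be the chaos of Section \ref{sec mrw} with $\gamma^2\in(0,2)$, and let $p/n\to y\in(0,\infty)$.
\begin{enumerate}
\item[(i)] The spectral distribution of $\bX\bX^\T$ converges almost surely to the measure $\mu$ in \eqref{stieltjes}, where
\[
\frac1{g^{(s)}(t)}=s+yE\Big[\Big(1+\int_0^1K(t,r)g^{(s)}(r)M(dr)\Big)^{-1}\Big].
\]
\item[(ii)] The measure $\mu$ is absolutely continuous on $(0,\infty)$, and $\mu(u,\infty)\sim c_*u^{-2/\gamma^2}$ as $u\to\infty$.
\item[(iii)] If $u=u_n$ exceeds a positive power of $n$ and $u=o(p^{\gamma^2/2})$, then
\[
N(\bX\bX^\T,u)=(1+o_P(1))\,c_*\,b_n(u)\,p\,u^{-2/\gamma^2}.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Part (i) is Theorem \ref{lsd} combined with (M1) and (M3). The tail in (ii) follows from Theorem \ref{tail} and (M4), which was extended to $[0,1]$ in the proof of Theorem \ref{ldthm}.

For absolute continuity we use Wegner's argument \cite{Weg}. The last term of \eqref{kernel} is the covariance of $\tau^{-1/2}(B(t+\tau)-B(t))$, where $B$ is a Brownian motion. Decompose $B$ on $[0,1+\tau]$ into a bridge and an independent linear function. This shows that on $[0,1]$ the measure $M$ has an independent factor $e^{\Omega}$, with $\Omega$ a non-degenerate normal variable. Let $\Omega_i$ be this variable for row $i$. For continuous $f\ge0$ with compact support in $(0,\infty)$, put $F(\lambda)=\int_0^\lambda f(r)\,dr/r$. Then
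\[
\operatorname{tr}f(\bX^\T\bX)=\sum_i\partial_{\Omega_i}\operatorname{tr}F(\bX^\T\bX).
\]
Each summand is non-negative, and by interlacing its integral over $\Omega_i\in\R$ is at most $F(\infty)$. Since $\Omega$ has a bounded density, $\int f\,d\mu\le C\int f(r)\,dr/r$.

For (iii), split the rows according to whether $D_i>l=u/(\log n)^2$. By the matrix Chernoff inequality \cite{Tro}, the rows with $D_i\le l$ contribute a matrix of norm $O_P(y_n+l\log n)=o_P(u)$ to $\bX^\T\bX$. To the other rows apply \eqref{count} with $\Theta=\operatorname{diag}(D_i)$. As in the last proof, $E\operatorname{tr}B^2\le p^2P(D>l)/(nl)=o(pu^{-\kappa})$. Finally, for fixed $v>0$ the count $N(\Theta,vu)$ is binomial, and by Theorem \ref{ldthm} its mean is asymptotic to $c_*b_n(u)p(vu)^{-\kappa}$, which diverges. Let $\eta\to0$.
\end{proof}

\begin{remark}
For $\gamma^2>1$, extrapolating the tail of $\mu$ underestimates the largest eigenvalues by the factor $(E|Z|^{4/\gamma^2})^{\gamma^2/2}$. By (iii), the constant of the power law changes around the eigenvalue $n^{1-\gamma^2/2}$, whose rank is of order $n^{2-2/\gamma^2}$.
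\end{remark}

\end{document}
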